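# Finding All ε-Good Arms Without Verifying Them: The Price of Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Mason, Jain, Tripathy and Nowak introduced the problem of finding all $\epsilon$-good arms among $n$, optionally with a slack $\gamma$, and bounded the cost of certifying an answer. They left open the unverifiable regime, in which the answer must be right but need not be certified. We answer this question for additive Gaussian instances at the level of error exponents. Without slack, we prove an explicit lower bound for every instance and match it within $O(\log n)$ by one parameter-free algorithm. This bound can be $n$ times smaller, or $n$ times larger, than the cost of certification. With slack, no algorithm comes close to instance optimality. The best possible competitive ratio is $\Theta(\log n)$ at $\gamma=0$, but
$$\Theta\big(\min\{n,\ (1+\epsilon/\gamma)\sqrt n\}\big)\quad\text{for every }\gamma>0 .$$

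## 1 Introduction

In the ALL-$\epsilon$ problem of Mason et al. [1], a learner must return every arm whose mean is within $\epsilon$ of the best. Given a slack $\gamma$, it may also return arms within $\epsilon+\gamma$ of the best. The guarantees in [1] concern algorithms that stop and certify their output. For finding a single good arm, Katz-Samuels and Jamieson [2] showed that being right can be far cheaper than certifying it. Mason et al. list the corresponding question for ALL-$\epsilon$ as future work.

**A regime that arises in practice.** A caption contest or a drug screen usually ends at a deadline. Accordingly, the real-data experiments in [1] score the current recommendation of each method over time and compare it with oracles that have side information. We ask how quickly any recommendation can become correct, and how closely one algorithm can follow an oracle designed for the instance.

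### 1.1 Problem Statement and Notation

Fix $n\ge2$, $\epsilon>0$ and $\gamma\ge0$. Arm $i$ has distribution $\mathcal N(\mu_i,1)$ and gap $\Delta_i=\max_l\mu_l-\mu_i$. Every $\mu\in\mathbb R^n$ is an *instance*, except that for $\gamma=0$ we exclude those with a gap equal to $\epsilon$.

**Definition 1 (valid set).** An arm is *good* if $\Delta_i\le\epsilon$ and *bad* if $\Delta_i>\epsilon+\gamma$. A set is *valid* if it contains every good arm and no bad arm.

Given a budget $T$, an algorithm $\mathcal A$ draws at most $T$ samples adaptively and outputs a set. Let $p_T(\mu)$ be the probability that this set is invalid. We call $\mathcal A$ *consistent* if $p_T(\mu)\to0$ on every instance.

**Definition 2 (rates and competitive ratio).** With $\pi$ ranging over permutations of the arms and $\mathcal A$ over consistent algorithms, let
$$R_{\mathcal A}(\mu)=\min_\pi\liminf_{T\to\infty}\frac{-\log p_T(\pi\mu)}T,\qquad R^*(\mu)=\sup_{\mathcal A}R_{\mathcal A}(\mu),\qquad \mathrm{CR}=\inf_{\mathcal A}\sup_\mu\frac{R^*(\mu)}{R_{\mathcal A}(\mu)} .$$

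This is the permutation model of [1, 2]. The benchmark $R^*(\mu)$ may be tuned to the list of means, but not to their order.

An *anytime* algorithm recommends a set after every sample. Its unverifiable sample complexity $t_\delta(\mu)$ is the least $t$ such that, for every order of the arms, all recommendations from time $t$ on are valid with probability at least $1-\delta$. For a consistent algorithm, a union bound over time gives $\limsup_{\delta\to0}t_\delta/\log(1/\delta)=1/R_{\mathcal A}$. Upper bounds on rates are therefore lower bounds on sample complexity.

**Notation.** In complexity formulas we sort $\mu_1\ge\dots\ge\mu_n$. The good arms are $1,\dots,k$ and the bad arms are $k'+1,\dots,n$. Put $L_a=\max_{l\ne a}\mu_l-\epsilon-\gamma$, the level below which arm $a$ would be bad. Define
$$\Gamma_{\rm sep}=\min_{a\le k,\ b>k'}\frac{(\mu_a-\mu_b)^2}{b-a+1},\qquad 
\Gamma_{\rm wit}=\min_{0\le m\le k'}\Big[(\mu_{m+1}-\epsilon-\mu_{k'+1})_+^2+\sum_{i\le m}\min_{j>m}\frac{(\mu_i-\mu_j)^2}{j-m}\Big].$$
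For $\gamma=0$ we have $k'=k$, and we set
$$\alpha=\mu_k-L_k,\qquad \beta=\Delta_{k+1}-\epsilon,\qquad \Gamma=\min\{\alpha^2,\Gamma_{\rm sep},\Gamma_{\rm wit}\}.$$
Here $\alpha$ and $\beta$ are the margins $\alpha_\epsilon$ and $\beta_\epsilon$ of [1], except that $\alpha=\epsilon+\Delta_2$ when $k=1$. If no arm is bad, then $\beta=\Gamma_{\rm sep}=\Gamma_{\rm wit}=\infty$. The letters $c,C$ denote positive universal constants.

### 1.2 Contributions and Summary of Main Results

As $\delta\to0$, the lower bound of [1] and the guarantee for its algorithm FAREAST have order $H_{\rm ver}\log(1/\delta)$, where
$$H_{\rm ver}=\sum_{i=1}^n\max\Big\{\frac1{(\Delta_i-\epsilon)^2},\ \frac1{(\Delta_i+\alpha_\epsilon)^2}\Big\}.$$
A third sum, $\sum_i(\Delta_i+\beta)^{-2}$, enters their lower bound only at moderate confidence. We show how far these bounds can be improved by giving up verification.

- **A lower bound for every instance.** Without slack, $R^*\le10\,\Gamma$ (Theorem 2.1).
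- **A nearly matching algorithm.** One algorithm has rate at least $c\,\Gamma/\log n$ on all instances (Theorem 3.1). Each of the two terms in $H_{\rm ver}$ can exceed $1/\Gamma$ by a factor of order $n$. The moderate-confidence term of [1], in contrast, can become the leading term (Section 5).
- **The optimal competitive ratio for all $n,\epsilon,\gamma$.** Up to universal constants, it is $\log n$ without slack and $\min\{n,(1+\epsilon/\gamma)\sqrt n\}$ with slack (Theorem 4.1).

### 1.3 Connections to Prior Work

**ALL-$\epsilon$.** Al Marjani, Kocák and Garivier [3] found the exact asymptotic cost of certification and extended the moderate-confidence bound of [1]. Li et al. [4] treat linear bandits. Li and Cheung [5] nearly determine the cost of certifying that some arm exceeds a known threshold. We know of no earlier bounds for unverifiable ALL-$\epsilon$. Conversions from fixed confidence to fixed budget, such as [6], inherit a verifiable complexity and so do not give the savings proved here.

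**Top-$k$ and a single good arm.** Audibert, Bubeck and Munos [7] proved a permutation lower bound for the best arm and matched it within $\log n$. Bubeck, Wang and Viswanathan [8] extended the algorithm to Top-$k$. The idea of hiding an arm among others by a permutation comes from [7], and Lemma D.2 is a version that can hide many arms at once. Our logarithmic lower bound adapts the construction of Carpentier and Locatelli [9]. Our algorithm uses Sequential Halving [10], whose behavior with many good arms was analyzed by Zhao et al. [11].

**Thresholds and oracle ratios.** For a known threshold $\theta$, the algorithm APT [12] has rate at least $c/\sum_i(\mu_i-\theta)^{-2}$. Komiyama, Tsuchiya and Honda [13] and Degenne [14] study worst-case ratios of rates, and Lemma D.1 is a standard change of measure of the kind they use. The static oracle in [14] knows which arm is which. Our benchmark does not, so the polynomial ratio below is not caused by the oracle being told where to sample.

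## 2 Lower Bound

**Theorem 2.1.** *For every $\gamma\ge0$ and every instance $\mu$:*

*(a) $R^*\le10\,\Gamma_{\rm sep}$.*

*(b) $R^*\le8\,\Gamma_{\rm wit}$.*

*(c) Let $a$ be a good arm, and let $J\ni a$ and $d\ge0$ satisfy $|\mu_l-L_a|\le d$ for all $l\in J\setminus\{a\}$. Then $R^*\le d^2/2+(\mu_a-L_a)^2/|J|$.*

*In particular, if $\gamma=0$ then $R^*\le10\,\Gamma$.*

Part (a) is the cost of ranking the good arms above the bad ones. For $\gamma=0$, the quantity $1/\Gamma_{\rm sep}$ is, up to a constant, the Top-$k$ complexity $H_2$ of [8].

Part (b) is the cost of finding a *witness*, an arm more than $\epsilon$ above the best bad arm. An error occurs if noise hides the top $m$ arms and closes the remaining margin.

Part (c) is the cost of keeping a good arm. Without slack it contributes the single term $\alpha^{-2}$, where certification requires $\sum_i(\Delta_i+\alpha_\epsilon)^{-2}$.

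## 3 A Halving Algorithm for ALL-$\epsilon$

Our algorithm is HASP (**HA**lve, then **S**plit at a **P**ivot). It first estimates $\mu_1$. It then bisects the empirical ranking, in the manner of quickselect. Define
$$\omega(j)=\begin{cases}1&\gamma=0,\\ \min\{j,\kappa\sqrt j\}&\gamma>0,\end{cases}\qquad \kappa=1+\frac\epsilon\gamma,\qquad r_j=\sqrt{\frac j{\omega(j)}},\qquad \xi_j=\frac\gamma{2r_j}.$$

A *pass* over a set of size $j$ draws $\lceil B\omega(j)/j\rceil$ fresh samples from each of its arms and ranks them by the resulting means $\hat\mu_i$. The sizes of all passes below are deterministic. Let $W$ be the sum of $\omega(j)$ over all passes, and set $B=T/(2W)$.

> **Algorithm 1: HASP**
>
> 1. Set $A=[n]$. While $j=|A|\ge2$, make a pass over $A$ and keep its top $\lceil j/2\rceil$ arms.
> 2. Make a pass over the remaining arm $\hat\imath$.
> 3. The *exit pass* of an arm is the last pass so far that included it. Its *exit value* is its empirical mean in that pass. Let $\hat M$ be the largest exit value. Set $\hat G=\{\hat\imath\}$ if $\hat\imath$ has exit value $\hat M$, and $\hat G=\emptyset$ otherwise.
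> 4. Reset $A=[n]$. While $j=|A|\ge1$:
>    - Rank $A$ by a pass. The *pivot* is the arm in position $\lceil j/2\rceil$ from the top.
>    - If $\gamma=0$, make an extra pass over the pivot alone. Let $y$ be the pivot's latest empirical mean.
>    - If $y\ge\theta_j:=\hat M-\epsilon-\gamma+\xi_j$, *accept* the top $\lceil j/4\rceil$ arms by moving them from $A$ to $\hat G$. Otherwise *reject* the bottom $\lceil j/4\rceil$ arms by deleting them from $A$.
> 5. Return $\hat G$.

### 3.1 Theoretical guarantees

**Theorem 3.1 (no slack).** *Let $\gamma=0$, $T\ge18n$, and $\Gamma'=\min\{\alpha^2,\Gamma_{\rm sep},\min_j(\Delta_j+\beta)^2/j\}$. On every instance HASP satisfies*
$$p_T\le\min\Big\{2^{5n}\exp\Big(-\frac{cT\,\Gamma}{\log n}\Big),\ \ 19n\exp\Big(-\frac{cT\,\Gamma'}{\log n}\Big)\Big\}.$$

**Theorem 3.2 (positive slack).** *Let $\gamma>0$ and $T\ge18n$. On every instance HASP satisfies*
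$$p_T\le2^{5n}\exp\big(-cT\,R^*(\mu)/\omega(n)\big).$$

To make HASP anytime, run it with budgets $1,2,4,\dots$ and recommend the last completed output, answering arbitrarily for budgets below $18n$. At time $t$ that output had budget at least $t/4$, so the rates change by at most a factor of 4.

The second bound in Theorem 3.1 is useful at moderate confidence. For every $\delta\le1/2$ it gives
$$t_\delta\le C\big(n+\Gamma'^{-1}\log n\,\log(n/\delta)\big).\tag{1}$$

## 4 The Surprising Price of Slack

Slack was introduced in [1] to keep the sample complexity bounded. It also destroys near instance optimality.

**Theorem 4.1.** *For all $n\ge2$ and $\epsilon>0$,*
$$c\log n\le\mathrm{CR}\le C\log n\qquad\text{if }\gamma=0,$$
$$\tfrac1{256}\min\{n,(1+\tfrac\epsilon\gamma)\sqrt n\}\le\mathrm{CR}\le C\min\{n,(1+\tfrac\epsilon\gamma)\sqrt n\}\qquad\text{if }\gamma>0 .$$
*HASP attains both upper bounds.*

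The obstruction is a large cluster of arms that lie a distance $\xi$ above the level at which they would be bad. An algorithm may keep the cluster or drop it. If it drops the cluster, it is exposed to one good arm hidden there. If it keeps the cluster, it is exposed to one bad arm. An oracle knows which danger is real, so it never has to search the cluster. Balancing the two losses gives $\xi=\xi_n$. The hard instances depend on $\gamma$, which is why the ratio can jump at $\gamma=0$.

**Remark.** For $0<\gamma\le\epsilon/\sqrt n$, uniform sampling has the optimal ratio up to a constant. Indeed, return the arms with empirical gap at most $\epsilon+\gamma/2$. An error requires some difference of two means to be misestimated by $(\mu_a-L_a)/2$ for a good arm $a$, or by $(\Delta_b-\epsilon)/2$ for a bad arm $b$. By Theorem 2.1(b) with $m=0$ and (c) with $J=\{a\}$, the rate is at least $cR^*/n$.

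## 5 Comparison on Three Instances

Let $\gamma=0$, $n\ge4$ and $0<s\le\epsilon/(2\sqrt n)$. Substituting into the definitions gives the following orders.

| Means | $H_{\rm ver}$ | $1/\Gamma$ and $1/\Gamma'$ |
|---|---|---|
| $(0,\dots,0,\,-\epsilon+s,\,-2\epsilon)$ | $n/s^2$ | $1/s^2$ |
| $(0,\,-\epsilon-s,\dots,-\epsilon-s)$ | $n/s^2$ | $1/s^2$ |
| $(s,\,-s,\dots,-s,\,-\epsilon)$ | $1/s^2$ | $n/s^2$ |

In the first row, verification pays for the $\alpha_\epsilon$ term of $H_{\rm ver}$. In the second it pays for the threshold term, and HASP also improves on the guarantee for APT with the true threshold. By (1), for small $s$ both savings persist at $\delta=0.05$, up to a factor $\log^2n$.

The third row is the isolated instance of [1]. For FAREAST, the expected cost $n/s^2$ does not grow with $\log(1/\delta)$. For any consistent recommendation rule, it multiplies $\log(1/\delta)$.

## 6 Broader Impacts and Limitations

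In a screen with a deadline, a tolerance band leaves a real design choice. A procedure that keeps borderline candidates and one that drops them are each far better on some instances, and no procedure matches both.

Our lower bounds are asymptotic in $T$. Without slack we locate $R^*(\mu)$ only within a factor $O(\log n)$, although $\mathrm{CR}$ is determined up to constants. We do not treat the multiplicative problem.

## A Analysis of HASP

### A.1 Preliminaries

In each pass write $e_i=\hat\mu_i-\mu_i$. Define the total noise $U\ge0$ by
$$U^2=\sum_{\text{passes}}\frac{\omega(j)}j\sum_ie_i^2,$$
where $j$ is the size of the pass. We show that an invalid output forces $U$ to be large.

In lines 1 and 4, each set has at most $3/4$ the size of the previous one. Hence at most $9n$ empirical means are computed, and at most $BW+9n\le T$ samples are drawn. If $\gamma=0$, then $W\le C\log n$. If $\gamma>0$, then $\omega(j)\le\omega(n)\sqrt{j/n}$, so $W\le C\omega(n)$.

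All samples are fresh, so the standardized errors are independent standard Gaussians. Thus $BU^2$ is at most a $\chi^2$ variable with at most $9n$ degrees of freedom. Since $\mathbb Ee^{Z^2/4}=\sqrt2$ for $Z\sim\mathcal N(0,1)$,
$$\mathbb P(U^2\ge x)\le2^{5n}e^{-Bx/4}.\tag{2}$$

The sequence $r_j$ is nondecreasing and $1\le r_j\le\sqrt j$. In every pass of size $j$,
$$|e_i|\le r_jU\le\sqrt j\,U,\qquad \sum_ie_i^2\le jU^2.\tag{3}$$

**Claim 0.** *If an interval of length $D$ contains the means of $N$ arms, including a good arm and a bad arm, then $\Gamma_{\rm sep}\le D^2/N$.*

*Proof.* Take $a$ and $b$ to be the first and last indices with means in the interval. ∎

**Claim 1.** *If arm $a$ is not added to $\hat G$ in line 3, then $\hat M\le\max_{l\ne a}\mu_l+2U$.*

*Proof.* Suppose $\hat M$ is the exit value of an arm discarded in a pass of size $j\ge2$. That arm and all survivors have $\hat\mu_l\ge\hat M$. At least $j/2$ of these arms differ from $a$, and by (3) one of them has $|e_l|\le\sqrt2\,U$. Otherwise $\hat M$ is the exit value of $\hat\imath$. Then $\hat\imath\ne a$ and $\hat M\le\mu_{\hat\imath}+U$. ∎

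**Claim 2.** *Suppose an arm is accepted or rejected after a pass of size $j$. Let $Q$ be the set of arms ranked between it and the pivot, both included. Then $|Q|\ge j/4$. An accepted arm ranks weakly above the pivot, and a rejected arm weakly below.*

*Proof.* In the two cases $|Q|$ is at least $\lceil j/2\rceil-\lceil j/4\rceil+1$ and $j-\lceil j/4\rceil-\lceil j/2\rceil+2$. Both exceed $j/4$, and their positivity gives the stated order. ∎

### A.2 Proof of Theorem 3.1

**Step 1: An error has one of three causes.** We show that an invalid output implies
$$\Gamma_{\rm sep}\le64U^2,\qquad\text{or}\qquad\alpha\le3U,\qquad\text{or}\qquad k<n\ \text{ and }\ \hat M\le z:=\mu_{k+1}+\epsilon+U.\tag{4}$$

Suppose a good arm is rejected with a bad pivot, or a bad arm is accepted with a good pivot. Then the top arm of $Q$ is bad and its bottom arm $g$ is good. By (3), all empirical means in $Q$ are within $\sqrt jU$ of $\mu_g$, so all true means in $Q$ are within $2\sqrt jU$ of $\mu_g$. Claims 0 and 2 give $\Gamma_{\rm sep}\le64U^2$.

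Suppose a good arm $a$ is missing from $\hat G$ and was rejected with a good pivot. By Claim 1,
$$\mu_k-U\le y<\hat M-\epsilon\le L_a+2U.$$
We have $L_a\le L_k$, because either $a=k=1$ or $L_k=\mu_1-\epsilon$. Hence $\alpha\le3U$.

In the remaining cases, a bad arm was accepted with a bad pivot or was added in line 3. Either event gives $\hat M\le z$.

**Step 2: Underestimating the maximum is costly.** Assume $\hat M\le z$. Let $j_i$ be the size of the exit pass of arm $i$, and put
$$h_i=\lceil j_i/4\rceil,\qquad z_i=\min\{z,\mu_{h_i}\},\qquad q_i=(\mu_i-z_i)_+^2/j_i .$$

Consider a pass of size $j\ge2$ in line 1, and let $V=j^{-1}\sum_ie_i^2$ and $h=\lceil j/4\rceil$. More than $j/4$ survivors have index at least $h$. One of them has $|e_l|\le2\sqrt V$. Each discarded arm therefore satisfies $\hat\mu_i\le\mu_h+2\sqrt V$. It also satisfies $\hat\mu_i\le\hat M\le z$, so
$$(\mu_i-z_i)_+\le|e_i|+2\sqrt V.$$
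At most $j/2$ arms are discarded, so their $q_i$ sum to at most $6V$. In line 2 we have $q_{\hat\imath}\le e_{\hat\imath}^2$. Summing over passes,
$$\sum_iq_i\le6U^2.\tag{5}$$

**Step 3: Comparison with $\Gamma_{\rm wit}$.** Let $m\le k$ be the number of arms with $\mu_i>z+7U$. Then
$$(\mu_{m+1}-\epsilon-\mu_{k+1})_+^2\le64U^2.$$

If $m\ge1$, let $l\le m$ minimize $q_l$. Then $49U^2/j_l<q_l\le6U^2/m$, so $j_l>8m$. Consequently $h_i-m\ge j_i/8$ whenever $j_i\ge j_l$. Fix $i\le m$.

- If $j_i\ge j_l$, then $(\mu_i-\mu_{h_i})^2/(h_i-m)\le8q_i$.
- If $j_i<j_l$, then $0\le\mu_i-\mu_{h_l}\le(\mu_i-z)+(z-z_l)\le(\mu_i-z_i)+(\mu_l-z_l)$. Hence $(\mu_i-\mu_{h_l})^2/(h_l-m)\le16(q_i+q_l)\le32q_i$.

By (5), $\Gamma_{\rm wit}\le64U^2+192U^2$. Together with (4), an invalid output implies $U^2\ge\Gamma/256$. The first bound of the theorem follows from (2).

**Step 4: Moderate confidence.** Fix $u>0$ and consider two events:

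- (i) in every pass of size $j$, all $|e_i|\le u\sqrt j$;
- (ii) in every pass of size $j$ in line 1, fewer than $j/2$ arms have $e_i>u$.

Event (i) fails with probability at most $18n\,e^{-Bu^2/2}$. For (ii), let $x=u\sqrt{B/j}$ and $p=\mathbb P(Z>x)$. For independent standard Gaussians $Z_1,Z_2$,
$$4p(1-p)=\mathbb P(\max\{|Z_1|,|Z_2|\}>x)\le\mathbb P(Z_1^2+Z_2^2>x^2)=e^{-x^2/2}.$$
By the Chernoff bound, a given pass violates (ii) with probability at most $(4p(1-p))^{j/2}\le e^{-Bu^2/4}$. So both events hold except with probability $19n\,e^{-Bu^2/4}$.

On these events, Claim 1 and the bound $|e_i|\le\sqrt jU$ hold with $u$ in place of $U$. Step 1 used nothing else about the noise, so (4) also holds with $u$ in place of $U$.

In the last case of (4), let $j$ be the size of the exit pass of arm 1, and let $h=\lceil j/2\rceil$. From $\mu_1-u\sqrt j\le\hat M$ we get $\beta\le2u\sqrt j$. If $j\ge2$, an arm of index at least $h$ outranked arm 1, so $\Delta_h\le2u\sqrt j$. This is trivial if $j=1$. Thus $(\Delta_h+\beta)^2/h\le32u^2$.

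On (i) and (ii), an error therefore implies $\Gamma'\le64u^2$. Taking $u^2=\Gamma'/65$ proves the second bound. ∎

### A.3 Proof of Theorem 3.2

By (2), it suffices to show that an invalid output implies $R^*\le720U^2$. We use Theorem 2.1, whose proof does not depend on this section.

**Step 1: A good arm $a$ is missing.** Arm $a$ was rejected after a pass of some size $j$. By Claims 1 and 2, every $l\in Q$ satisfies
$$\hat\mu_a\le\hat\mu_l<\theta_j\le L_a+\xi_j+2U.\tag{6}$$
In particular, $\mu_a-L_a\le\xi_j+3r_jU$. Since $a$ is good, $\mu_a-L_a\ge\gamma\ge2\xi_j$. Hence
$$\gamma\le\mu_a-L_a\le6r_jU,\qquad\text{and so}\qquad\xi_j\le3U.$$

Suppose at least half of $Q$ is bad. By (3) and (6), these arms have means in $[\mu_a-2\sqrt jU,\ \mu_a]$, and there are at least $j/8$ of them. Claim 0 gives $\Gamma_{\rm sep}\le32U^2$, so $R^*\le320U^2$.

Otherwise at least $j/8$ arms of $Q$ are not bad. By (3), at most $j/16$ of them have $|e_l|>4U$. Let $J$ consist of the others together with $a$, so that $|J|\ge j/16$. Each $l\in J\setminus\{a\}$ has $\mu_l\ge L_a$ because it is not bad, and $\mu_l\le L_a+9U$ by (6). Theorem 2.1(c) gives
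$$R^*\le\tfrac{81}2U^2+\frac{36jU^2}{j/16}\le617U^2 .$$

**Step 2: A bad arm $b$ is returned.** There is a pass, of some size $j$, in which at least $j/2$ arms, including $b$, have empirical mean at least $\theta_j$. It is either the pass after which $b$ was accepted or the pass in line 2.

Let $j'$ be the size of the exit pass of arm 1, so that $\hat M\ge\mu_1-r_{j'}U$. Put $h=\max\{j,j'\}$. Since $r_j$ is nondecreasing and $\xi_j$ is nonincreasing,
$$\Delta_b-\epsilon-\gamma+\xi_h\le2r_hU.\tag{7}$$

*Case 1: $\omega(h)=h$.* Here $r_h=1$ and $\xi_h=\gamma/2$. Since $\Delta_b-\epsilon>\gamma$, inequality (7) gives $\Delta_b-\epsilon\le4U$. Taking $m=0$ shows $\Gamma_{\rm wit}\le16U^2$, so $R^*\le128U^2$.

*Case 2: $\omega(h)=\kappa\sqrt h$.* Since $\Delta_b>\epsilon+\gamma\ge\xi_h$, the left side of (7) is at least $\Delta_b\xi_h/(\epsilon+\gamma)=\Delta_b/(2\kappa r_h)$. Therefore
$$\epsilon+\gamma<\Delta_b\le4\kappa r_h^2U=4\sqrt h\,U.$$

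If $h=j$, the arms with empirical mean at least $\theta_j$ have gap at most $\epsilon+\gamma+2r_hU$. If $h=j'>j$, the survivors of the exit pass of arm 1 have gap at most $2r_hU$. Either way, $[\mu_1-6\sqrt hU,\ \mu_1]$ contains at least $h/2$ means, and it contains $\mu_1$ and $\mu_b$. Claim 0 gives $\Gamma_{\rm sep}\le72U^2$, so $R^*\le720U^2$. ∎

## B Proof of the Lower Bound, Theorem 2.1

Fix a consistent algorithm $\mathcal A$. In each step we construct a vector $\lambda$ and take the set $S$ and weights $w$ that Lemma D.1 provides. We then rearrange $\mu$ so that $S$ is invalid and the $w$-weighted distance to $\lambda$ is small. Coordinates of $\lambda$ that are not mentioned equal those of $\mu$.

**Step 1: Part (a).** Fix $a\le k$ and $b>k'$. Let $D=\mu_a-\mu_b$ and $j=b-a+1$.

If $j\le3$, take $\lambda=\mu$. The set $S$ is invalid either for $\mu$ or for $\mu$ with $a$ and $b$ exchanged. So $R_{\mathcal A}\le D^2/2\le10D^2/j$.

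If $j\ge4$, split $\{a+1,\dots,b-1\}$ into nonempty sets $J,J'$ with $|J|+1,\ |J'|+1\ge\lfloor j/2\rfloor\ge2j/5$. Define $\lambda$ by using Lemma D.2 to hide $a$ in $J$ and $b$ in $J'$. Given $w$, that lemma places the means of $J\cup J'$ and leaves two free positions $p,p'$.

If $p\in S$, put $\mu_b$ at $p$ and $\mu_a$ at $p'$. Otherwise do the reverse. In both cases $S$ is invalid, and both values are within $D$ of $\lambda_p$ and $\lambda_{p'}$. Hence
$$R_{\mathcal A}\le\frac12\cdot\frac{8D^2}{2j/5}=\frac{10D^2}j .$$

**Step 2: Part (b).** Assume $k'<n$. Fix $m\le k'$ and let $b=k'+1$. For $i\le m$, let $j_i>m$ attain the inner minimum in $\Gamma_{\rm wit}$, and put
$$D_i=\mu_i-\mu_{j_i},\qquad\Lambda=\sum_{i\le m}\frac{D_i^2}{j_i-m},\qquad n_i=\Big\lfloor\frac{D_i^2}{2\Lambda}\Big\rfloor,$$
with $n_i=0$ if $\Lambda=0$. For every $j>m$,
$$\sum_{i:\,j_i\le j}n_i\le\Big\lfloor\frac{j-m}2\Big\rfloor\le j-m-1 .$$
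Choosing greedily in increasing order of $j_i$, we therefore obtain disjoint sets $J_i\subset\{m+1,\dots,j_i\}\setminus\{b\}$ with $|J_i|=n_i$.

If $n_i\ge1$, hide $i$ in $J_i$ by Lemma D.2, using the interval $[\mu_{j_i},\mu_i]$. If $n_i=0$, set $\lambda_i=\mu_{j_i}$. Finally, set $\lambda_b=\max\{\mu_b,\ \mu_{m+1}-\epsilon+\eta\}$ for some $0<\eta<\epsilon$. No coordinate of $\lambda$ exceeds $\mu_{m+1}$, so $b\in S$.

When $n_i\ge1$, rearrange the block $J_i\cup\{i\}$ as in Lemma D.2 and put $\mu_i$ in its free position. The weighted squared distance on this block is at most $8D_i^2/(n_i+1)\le16\Lambda$ times the weight of the block. When $n_i=0$, leave $\mu_i$ in place, at cost $w_iD_i^2\le2\Lambda w_i$.

Position $b$ still holds $\mu_b$, so $S$ is invalid. Letting $\eta\to0$,
$$R_{\mathcal A}\le\tfrac12\max\big\{16\Lambda,\ (\mu_{m+1}-\epsilon-\mu_b)_+^2\big\}.$$
Minimizing over $m$ proves (b).

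**Step 3: Part (c).** Let $a'\ne a$ attain $\max_{l\ne a}\mu_l$, and let $J'=J\setminus\{a'\}$. Then $|J'|\ge|J|/2$. Set $\lambda_l=L_a-\eta$ for $l\in J'$, where $\eta>0$. These arms are more than $\epsilon+\gamma$ below $a'$, so $S\cap J'=\emptyset$.

Rearrange the means within $J'$ so that $\mu_a$ occupies a position of weight at most $2/|J|$. Then $S$ is invalid, and letting $\eta\to0$ gives (c).

For $\gamma=0$, the choice $a=k$, $J=\{k\}$, $d=0$ gives $R^*\le\alpha^2$. With (a) and (b), this proves $R^*\le10\,\Gamma$. ∎

## C Proof of Theorem 4.1

On every instance, $R^*<\infty$ by Theorem 2.1(c), and $R^*>0$ by uniform sampling. The upper bounds on $\mathrm{CR}$, and the consistency of HASP, follow from Theorems 2.1, 3.1 and 3.2. For the lower bounds, fix a consistent algorithm $\mathcal A$. We ignore the rounding of budgets, which does not affect rates.

### C.1 Positive slack

Write $\omega=\omega(n)$ and $\xi=\xi_n$. Then $\xi\le\gamma/2$ and $\xi^2=\gamma^2\omega/(4n)$. Let
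$$\lambda=(0,\ -\epsilon-\gamma+\xi,\ \dots,\ -\epsilon-\gamma+\xi).$$
Obtain $\mu^+$ by raising one of the last $n-1$ arms to $-\epsilon$, which makes it good. Obtain $\mu^-$ by lowering one of them by $2\xi$, which makes it bad.

**Step 1: No algorithm is fast on both.** Apply Lemma D.1 to $\lambda$, and choose $p\ge2$ with $w_p\le1/(n-1)\le2/n$. If $p\notin S$, place the raised arm at $p$. If $p\in S$, place the lowered arm at $p$. This shows that
$$R_{\mathcal A}(\mu^+)\le\frac{\gamma^2}n\qquad\text{or}\qquad R_{\mathcal A}(\mu^-)\le\frac{4\xi^2}n=\frac{\gamma^2\omega}{n^2}.\tag{8}$$

Steps 2 and 3 each use an algorithm of the following form. It spends $T/2$ samples uniformly and forms the set $S_0$ of arms with empirical gap at most $\epsilon+\gamma/2$. On every instance, $S_0$ is valid with probability tending to one. It then selects two arms, samples each $T/4$ more times, and computes the fresh difference $Y$ of their means. This difference has variance $8/T$.

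**Step 2: A fast algorithm for $\mu^+$.** Select the empirically best and worst arms. Return $[n]$ if $Y\le\epsilon+\gamma-\xi/2$, and $S_0$ otherwise.

If an instance has a bad arm, this returns $S_0$ with probability tending to one. If it has none, $[n]$ is valid. So the algorithm is consistent.

On $\mu^+$, the set $[n]$ is valid and any two means differ by at most $\epsilon+\gamma-\xi$. An error requires $Y$ to deviate by $\xi/2$. Hence
$$R^*(\mu^+)\ge\frac{\xi^2}{64}=\frac\omega{256}\cdot\frac{\gamma^2}n .$$

**Step 3: A fast algorithm for $\mu^-$.** Select the empirically best and second-best arms. Return the former alone if $Y\ge\epsilon+\gamma/4$, and $S_0$ otherwise.

If an instance has at least two good arms, this returns $S_0$ with probability tending to one. If it has only one, both possible outputs are valid with probability tending to one. So the algorithm is consistent.

On $\mu^-$, every suboptimal arm has gap at least $\epsilon+\gamma/2\ge\kappa\gamma/2$. An error requires the uniform stage to miss the best arm, or $Y$ to deviate by $\gamma/4$. Hence
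$$R^*(\mu^-)\ge\min\Big\{\frac{\kappa^2\gamma^2}{32n},\ \frac{\gamma^2}{256}\Big\}\ge\frac\omega{256}\cdot\frac{\gamma^2\omega}{n^2}.$$

Comparing Steps 2 and 3 with (8) gives $\mathrm{CR}\ge\omega/256$.

### C.2 No slack

Let $d=\epsilon/(8n)$. Set $\lambda_i=-id$ for $i<n$, and $\lambda_n=-\epsilon$. For $i<n$, obtain $\mu^{(i)}$ by changing coordinate $i$ to $+id$. Its only bad arm is arm $n$.

**Step 1: Some $\mu^{(i)}$ is slow.** All gaps of $\lambda$ are below $\epsilon$, so Lemma D.1 gives $S=[n]$. Since $\sum_{i<n}1/i\ge\log n$, some $i<n$ has $w_i\le1/(i\log n)$. For this $i$,
$$R_{\mathcal A}(\mu^{(i)})\le\frac{2id^2}{\log n}.$$

**Step 2: A fast algorithm for $\mu^{(i)}$.** Divide the budget into three equal parts.

1. Sample uniformly, and let $b$ be the empirically worst arm.
2. Run lines 1 and 2 of HASP with $\omega(j)$ replaced by $\min\{j/i,\ i/j\}$, obtaining $\hat\imath$. These weights sum to at most 8 over the passes, so $B\ge cT$.
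3. Sample $\hat\imath$ and $b$ equally often, and let $Y$ be the fresh difference of their means.

Return each arm other than $b$ whose empirical gap in part 1 is at most $\epsilon$. Include $b$ exactly when $Y\le\epsilon$. On any instance, $\hat\imath$ is a best arm with probability tending to one, so this algorithm is consistent.

On $\mu^{(i)}$, part 1 finds $b=n$ and retains all other arms unless some mean is misestimated by $\epsilon/4$. That event has rate at least $c\epsilon^2/n\ge c\,id^2$.

In part 2, the best arm is discarded in a pass of size $j$ only if it is outranked by an arm with gap at least $(i+j/2)d$. This has probability at most
$$n\exp\Big(-\frac{B\min\{j/i,\ i/j\}}{4j}\,(i+j/2)^2d^2\Big)\le n\exp\Big(-\frac{B\,id^2}{16}\Big).$$

If both parts succeed, part 3 errs only when $Y$ deviates by $id$. Thus $R^*(\mu^{(i)})\ge c\,id^2$, and Step 1 gives $\mathrm{CR}\ge c\log n$. ∎

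## D Technical Lemmas

**Lemma D.1 (change of measure).** *Let $\mathcal A$ be consistent and let $\lambda\in\mathbb R^n$. There are a set $S\subset[n]$ and a probability vector $w$ such that:*

*(i) $S$ contains every arm whose gap under $\lambda$ is less than $\epsilon$, and none whose gap exceeds $\epsilon+\gamma$;*

*(ii) if $S$ is invalid for a rearrangement $\mu'$ of an instance $\mu$, then $R_{\mathcal A}(\mu)\le\frac12\sum_iw_i(\lambda_i-\mu'_i)^2$.*

*Proof.* By adding unused samples, assume that $\mathcal A$ draws exactly $T$. Let $N$ be its vector of sample counts and $\hat G$ its output.

First let $\lambda$ be an instance. The pair $(\hat G,N/T)$ lies in a compact space, so its law under $\lambda$ converges weakly along a subsequence. Choose $(S,w)$ in the support of the limit. By consistency, $S$ is valid for $\lambda$, which gives (i).

For $\eta>0$, let $F=\{\hat G=S,\ \|N/T-w\|_1<\eta\}$. Along the subsequence, $\liminf\mathbb P_\lambda(F)>0$. The log-likelihood ratio of $\lambda$ against $\mu'$ equals
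$$\tfrac12\sum_iN_i(\lambda_i-\mu_i')^2+M_T,$$
where $M_T$ is a sum of martingale differences with $\mathbb E_\lambda M_T^2\le T\|\lambda-\mu'\|_\infty^2$. Thus $\mathbb P_\lambda(M_T>\eta T)\to0$, and
$$p_T(\mu')\ge\mathbb P_\lambda(F,\ M_T\le\eta T)\,\exp\Big(-\frac T2\sum_iw_i(\lambda_i-\mu'_i)^2-\eta T\big(1+\|\lambda-\mu'\|_\infty^2\big)\Big).$$
Let $T\to\infty$ along the subsequence and then let $\eta\to0$. This proves (ii).

If $\lambda$ is not an instance, approximate it by instances. Pass to a subsequence on which $S$ is constant and $w$ converges. Both conclusions survive the limit. ∎

**Lemma D.2 (hiding $i$ in $J$).** *Let $J$ be a nonempty set of arms whose means lie in an interval of length $D$, and let $i\notin J$. Put $\lambda_l=\mu_l$ for $l\in J$. One can choose $\lambda_i\in\{\mu_l:l\in J\}$ so that the following holds. For all weights $w\ge0$, there are a position $p\in J\cup\{i\}$ and a bijection $\sigma:(J\cup\{i\})\setminus\{p\}\to J$ with*
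$$w_pD^2+\sum_{l\in(J\cup\{i\})\setminus\{p\}}w_l(\lambda_l-\mu_{\sigma(l)})^2\ \le\ \frac{8D^2}{|J|+1}\sum_{l\in J\cup\{i\}}w_l .$$

*Proof.* If $|J|=1$, take $p=i$ and let $\sigma$ be the identity. Otherwise let $h=\lfloor\log_2|J|\rfloor\ge1$, and pick $J_0\subset J$ of size $2^h$.

When a sorted set is cut into two halves, one half has at most half its range. So there are sets $J_0\supset J_1\supset\dots\supset J_h$ with $|J_r|=2^{h-r}$ whose means have range at most $2^{-r}D$. Let $\lambda_i$ be the mean of the single arm in $J_h$. This choice does not depend on $w$.

For $0\le r<h$, draw $p_r$ uniformly from $J_r\setminus J_{r+1}$, and put $p_h=i$. Let $p=p_0$. Set $\sigma(p_r)=p_{r-1}$ for $1\le r\le h$, and let $\sigma$ fix all other positions.

In the expectation of the left side of the inequality, the coefficient of $w_l$ is at most:

- $2^{1-h}D^2$ for $l\in J_0\setminus J_1$;
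- $2^{r+1-h}\,4^{1-r}D^2$ for $l\in J_r\setminus J_{r+1}$ with $1\le r<h$;
- $4^{1-h}D^2$ for $l=i$;
- zero otherwise.

Each is at most $4D^2/2^h\le8D^2/(|J|+1)$. Some outcome of the draw therefore satisfies the inequality. ∎
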